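# Minimax Online Tracking of Unknown Targets with Non-Quadratic Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online tracking of an unknown target by a known, stabilizable linear system. The target is bounded and obeys a noise-free, time-varying auto-regressive model with bounded multi-step dynamics. For quadratic costs, Tsiamis et al. (2024) obtain dynamic regret $O(\sqrt{TV_T}+\log T)$, where $V_T$ is the total variation of the target dynamics, and ask whether this extends to other costs. We answer the question for convex costs of power growth. If the cost has smoothness exponent $q\in[1,2]$, a policy that knows neither $V_T$ nor $q$ has regret $O(T^{1-q/3}V_T^{q/3}+\log T)$. For each $q$, one fixed cost gives a matching polynomial lower bound for variation budgets between orders $T^{-2}$ and $T$. Hence, the square-root guarantee extends to all such costs exactly when $q\ge3/2$. If the squares are simply removed from the quadratic cost, the worst-case rate is $T^{3/5}V_T^{2/5}$, up to an additive logarithm, for budgets between orders $T^{-3/2}$ and $T$. That lower bound holds for a planar single integrator.

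## 1. Introduction

An agent that follows a moving target often pays for fuel, for distance, or for leaving a tolerance region. None of these costs is quadratic. Consider the system and cumulative cost

$$x_{t+1}=Ax_t+Bu_t,\qquad J=\sum_{t=0}^{T}\ell(x_t-r_t,u_t),\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $\ell$ is convex. The target $r_t$ is revealed one step at a time and obeys the auto-regressive (AR) model

$$r_{t+1}=S_{t+1}z_t,\qquad z_t=[r_t^\top\ \cdots\ r_{t-p+1}^\top]^\top,\tag{2}$$

with unknown matrices $S_t$.

Tsiamis et al. (2024) measure the difficulty of this problem by the variation of the dynamics,

$$V_T=\sum_{t=2}^T\|S_t-S_{t-1}\|_F.$$

For quadratic costs, their algorithm PLOT has regret $O(\sqrt{TV_T}+\log T)$ against the optimal non-causal controller. The proof uses the fact that this controller discounts future targets exponentially. Non-quadratic costs are left as an open question.

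We show that the answer depends on the smoothness of the cost. Even one fixed convex cost can force decisions on arbitrarily long time scales, over which a very small change of $S_t$ matters.

### 1.1 Contribution

The table gives the worst-case rates under Assumptions 2.1 and 2.2. Upper bounds carry an additive $O(\log T)$. Lower bounds hold over the budget ranges stated in Section 4.

| Cost class | Minimax regret |
|---|---|
| Convex ($q=1$) | $T^{2/3}V_T^{1/3}$ |
| Convex and $q$-smooth | $T^{1-q/3}V_T^{q/3}$ |
| Convex with Lipschitz gradient ($q=2$) | $T^{1/3}V_T^{2/3}$ |
| $\lVert x-r\rVert_Q+\lVert u\rVert_R$, with $Q,R\succ0$ | $T^{3/5}V_T^{2/5}$ |

**Lower bounds for fixed systems and costs.** In each hard instance, only the target depends on the horizon and the variation budget. The bounds apply to all randomized policies.

**Matching policies without tuning.** The upper bounds hold for every stabilizable system and need no strong convexity. The policies solve only convex programs and do not know $V_T$.

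### 1.2 Organization and Notation

Section 2 formulates the problem, Section 3 describes the policies, and Section 4 states the results. Section 5 proves the lower bounds. Related work and the proofs of the upper bounds are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_Q=\sqrt{x^\top Qx}$. Time intervals contain integers only. For an interval $I$, let $V(I)$ be the part of the sum $V_T$ with $t\in I$. Set $\bar n=np$. The constants $c,C>0$ may change between lines. They depend on $A,B,x_0,\ell,q,p$ and the bounds $M,D_r$ below, but not on $T\ge2$ or on the target.

## 2. Problem Statement

At time $t$, the controller observes $x_t$ and $z_t$ and then selects $u_t$. Iterating (2) gives $r_{t+k}=S_{t+k|t}z_t$. We keep the target assumptions of Tsiamis et al. (2024).

**Assumption 2.1 (Admissible targets).** We have $\|r_t\|\le D_r$ for $1-p\le t\le T$, and $\|S_{t+k|t}\|\le M$ for $0\le t<t+k\le T$.

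**Assumption 2.2 (System and cost).** The pair $(A,B)$ is stabilizable. The cost $\ell\ge0$ is convex and has power growth: for some $\nu\ge1$ and $c_1,c_2>0$,

$$c_1\|y\|^\nu-c_2\le\ell(y)\le c_2(1+\|y\|^\nu).$$

For $q\in[1,2]$, call $\ell$ *$q$-smooth* if for every $\rho>0$ there is an $L$ such that

$$\ell(y+e)+\ell(y-e)-2\ell(y)\le L\|e\|^q\quad\text{for }\|y\|,\|e\|\le\rho.\tag{3}$$

Every finite convex function is $1$-smooth. A locally $(q-1)$-Hölder gradient implies $q$-smoothness.

### 2.1 Control Objective

The dynamic regret $\mathcal R(\pi)$ is the cost of a causal policy $\pi$ minus the minimum of (1) over all input sequences. The policy knows $A,B,\ell,T,p,M,D_r$.

> **Problem 1 (Minimax dynamic regret).** Determine
> $$\mathcal R^*(T,V)=\inf_\pi\ \sup_{V_T\le V}\mathbb E\,\mathcal R(\pi),$$
> where $\pi$ may be randomized and the supremum is over admissible targets.

### 2.2 Optimal Controller

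By pole placement on the reachable subspace, choose $K$ such that $F=A-BK$ is Schur stable and $F^nB=0$. Write $u_t=-Kx_t+v_t$.

The pair $w_t(v)=(x_t,u_t)$ is then an affine function of $v_{t-n},\dots,v_t$, with uniformly bounded coefficients. Denote the cost (1) by $J(v;r)$.

**Lemma 2.3 (Bounded optimum).** Under Assumptions 2.1 and 2.2, there is a constant $D_v$, independent of $T$ and of the target, such that every minimizer of $J(\cdot\,;r)$ lies in

$$\mathcal V=\{v:\|v_t\|\le D_v\text{ for all }t\}.$$

## 3. Predictive Tracking with Convex Costs

**Target Prediction.** As in PLOT, each look-ahead $k$ has its own predictor, fitted to data subsampled at rate $k$. We use only the last $\bar n$ samples. For $t\ge\bar nk$, let

$$\hat S_{t+k|t}\in\arg\min_{\|S\|\le M}\sum_{i=1}^{\bar n}\|r_{t-(i-1)k}-Sz_{t-ik}\|^2,\qquad r_{t+k|t}=\hat S_{t+k|t}z_t.\tag{4}$$

Set $r_{t+k|t}=0$ if $t<\bar nk$, and $r_{s|t}=r_s$ for $s\le t$. All predictions are uniformly bounded.

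**Triggered Replanning.** The first policy follows a plan until its predictions have been revised too much. The tolerance shrinks as the plan ages.

> **Algorithm 1.** To *plan* at time $t$, minimize $J(v;r_{\cdot|t})$ over $v\in\mathcal V$, with the inputs already played held fixed. Plan at time $0$ and apply $v_0$. For $t=1,\dots,T$:
>
> 1. Let $a$ be the last planning time.
> 2. Plan again if $\displaystyle\max_{a\le s\le\min\{T,2t-a\}}\|r_{s|t}-r_{s|a}\|>\frac1{t-a}$.
> 3. Apply the entry $v_t$ of the current plan.

**Dyadic Commitment.** The second policy is for unsquared norms. It keeps only the middle $n$ inputs of each plan and leaves the two sides to shorter plans. Let $\bar T\ge T+n+1$ be the smallest such number of the form $n2^j$. Indices beyond $T$ are ignored.

> **Algorithm 2.** At each time $a$, go through those $h\in\{\bar T,\bar T/2,\dots,2n\}$ that divide $a$, in decreasing order. For each *node* $(a,h)$:
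>
> 1. Minimize $\sum_{t=a}^{a+h-1}\ell(x_t-r_{t|a},u_t)$ over the entries $\|v_t\|\le D_v$, $t\in[a,a+h-n)$.
> 2. Commit to the resulting entries with $t\in[a+h/2-n,\ a+h/2)$.
>
> Then apply the committed entry $v_a$.

Every multiple of $n$ in $(0,\bar T)$ is the midpoint of exactly one node. When $(a,h)$ is processed, the entries before $a$ and those in $[a+h-n,a+h)$ are already committed, while those in between are free. Thus the policy is well defined.

## 4. Minimax Dynamic Regret

The hard instance for $q$-smooth costs is a cart on a rail with a tolerance region. Let $B=[1\ 0\ 0\ 0]^\top$, $A=BB^\top$, $x_0=B$, and

$$\begin{gathered}\ell_q(e,u)=\operatorname{dist}(e,\mathcal K)^q+|u|^q,\\ \mathcal K=\{y:\ |y_1|\le1,\ \ 0\le y_3,y_4\le1,\ \ y_2^2\le(1+y_1)y_3,\ \ y_2^2\le(1-y_1)y_4\}.\end{gathered}\tag{5}$$

**Theorem 4.1 (Lower bound).** Fix $q\in[1,2]$. The instance (5) satisfies Assumption 2.2 and is $q$-smooth. For $p=1$ and $M=D_r=2$, there are $c,C_0>0$ such that

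$$\mathcal R^*(T,V)\ge c\,T^{1-q/3}V^{q/3}\qquad\text{whenever }C_0T^{-2}\le V\le T.$$

**Theorem 4.2 (Upper bound).** Under Assumptions 2.1 and 2.2, if $\ell$ is $q$-smooth, Algorithm 1 satisfies

$$\mathcal R(\pi)\le C\,T^{1-q/3}V_T^{q/3}+C\log T.$$

For $q>1$, the logarithm can be replaced by $1$.

**Corollary 4.3 (Threshold).** Regret $O(\sqrt{TV_T}+\log T)$ is achievable for every $q$-smooth instance satisfying Assumptions 2.1 and 2.2 if and only if $q\ge3/2$.

*Proof.* For $q\ge3/2$, use Theorem 4.2 and $V_T\le2\sqrt nMT$. For $q<3/2$, take $V=1$ in Theorem 4.1. ∎

**Theorem 4.4 (Unsquared norms).** Let $\ell(e,u)=\|e\|_Q+\|u\|_R$ with $Q,R\succ0$.

(i) For every stabilizable system and admissible target, Algorithm 2 satisfies

$$\mathcal R(\pi)\le C\,T^{3/5}V_T^{2/5}+C\log T.$$

(ii) For $A=B=Q=I_2$, $R=16I_2$, $x_0=0$, $p=4$, and $M=D_r=2$, there are $c,C_0>0$ such that

$$\mathcal R^*(T,V)\ge c\,T^{3/5}V^{2/5}\qquad\text{whenever }C_0T^{-3/2}\le V\le T.$$

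**Remark 4.5.** At $V=1/T$, PLOT has logarithmic regret for the quadratic cost. Once the squares are removed, every policy has worst-case regret $\Omega(T^{1/5})$ on the instance in (ii). The lower bounds concern the worst case in each class; particular costs can be easier.

The exponents have the following interpretation. A change of size $H^{-2}$ in $S_t$ displaces the target by $1/H$ within $H$ steps, which can cost $H^{1-q}$. Moving the system by a unit distance in $H$ steps costs the same order. The target can therefore force $T/H$ uncertain decisions using variation $T/H^3$, for a regret of order $TH^{-q}$.

The upper bounds use the target model only through the next lemma, which requires no excitation.

**Lemma 4.6 (Local prediction error).** Under Assumption 2.1, if $t\ge\bar nk$ and $t+k\le T$, then

$$\|r_{t+k|t}-r_{t+k}\|\le Ck\,V([t-\bar nk,t+k]).$$

## 5. Hard Targets

Both constructions use triangular pulses

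$$\tau(i)=1-|i-H|/H,\qquad i=0,\dots,2H-1,$$

with independent uniform signs. We have $\sum_i\tau(i)=H$. After extension by zero, the absolute second differences of $\tau$ sum to $4/H$.

Let $\mathcal F_t$ be generated by the policy's random seed and the signs of all pulses that have started by time $t$. The policy may thus see each pulse in full when it begins. It suffices to bound the regret averaged over the signs.

**Lemma 5.1 (Causal gain).** Let $\xi_{t+1}=\xi_t+u_t$ and $\xi_0=0$, with $u_t$ measurable with respect to $\mathcal F_t$. Let $f_t\ge0$ be random convex functions with bounded values and bounded subgradients $g_t$ at $0$. For $\varrho>0$, define

$$G_t=\mathbb E\Big[\sum_{t<s\le T}g_s\,\Big|\,\mathcal F_t\Big],\qquad\psi(G)=\sup_{a\ge0}(Ga-\varrho a^q).$$

Then

$$\mathbb E\sum_t\big(f_t(\xi_t)+\varrho\|u_t\|^q\big)\ge\mathbb E\sum_t\big(f_t(0)-\psi(\|G_t\|)\big).$$

*Proof.* We may assume that the left side is finite. Use $f_t(\xi_t)\ge f_t(0)+g_t^\top\xi_t$ and $\mathbb E\sum_tg_t^\top\xi_t=\mathbb E\sum_tG_t^\top u_t$, and minimize over each $u_t$. ∎

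If $q=1$, then $\psi=0$ on $[0,\varrho]$. If $q>1$ and $\varrho=1$, then $\psi(G)\le G^{q'}$, where $q'=q/(q-1)$.

### 5.1 Proof of Theorem 4.1

**The cost.** The system is stabilizable and $\mathcal K$ is compact and convex, so Assumption 2.2 holds with $\nu=q$. Concavity and subadditivity of $s\mapsto s^{q/2}$ give

$$\|y+e\|^q+\|y-e\|^q\le2(\|y\|^2+\|e\|^2)^{q/2}\le2\|y\|^q+2\|e\|^q.\tag{6}$$

Apply this to the input, and to the difference between a point and its projection on $\mathcal K$. This proves (3) with $L=4$.

**The target.** We will choose $\eta\in(0,1/2]$ and integers $P,N\ge1$ depending only on $q$. Let

$$H=\lceil(T/V)^{1/3}\rceil,\qquad\alpha=\eta/H.$$

A *block* consists of $PH$ quiet steps, one pulse, and $PH$ more quiet steps. A *group* consists of $N$ blocks. Fill $[0,T)$ with as many groups as fit, and make the remaining steps quiet. For large $C_0$, there are at least $cT/H$ groups.

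Set

$$r_t=(1,\,-\sqrt\alpha,\,-\alpha\beta_t^+,\,-\alpha\beta_t^-).$$

Here $\beta_t^\pm=2$, except that $\beta_t^\sigma=2-\frac43\tau(i)$ at step $i$ of a pulse of sign $\sigma$. Then $\|r_t\|\le2$. Since $B^\top r_t=1$, the model (2) holds with

$$S_t=I+(r_t-r_{t-1})B^\top,\qquad S_{t+k|t}=I+(r_{t+k}-r_t)B^\top.$$

The last matrix has norm at most $1+\frac43\sqrt2\alpha\le2$. There are at most $T/(4H)$ pulses, so

$$V_T\le\frac T{4H}\cdot\frac{4\alpha}3\cdot\frac4H\le\frac T{H^3}\le V.$$

Write $x_t=(1+\xi_t)B$. The tracking cost is

$$f_t(\xi)=\operatorname{dist}\big((\xi,\sqrt\alpha,\alpha\beta_t^+,\alpha\beta_t^-),\mathcal K\big)^q.$$

**Causal policies.** At quiet steps, $f_t=0$ on $[-1/2,1/2]$, so $g_t=0$. During a pulse, $0\le f_t\le(4\alpha/3)^q\le2\alpha^q$ on that interval, so $|g_t|\le4\alpha^q$.

By the symmetry of $\mathcal K$, reversing a sign replaces $f_t(\xi)$ by $f_t(-\xi)$. We can therefore choose $g_t$ odd in the sign. Then $G_t=0$ outside pulses, and $|G_t|\le8\eta^qH^{1-q}$ inside them.

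By Lemma 5.1, the expected saving of any policy over staying at $\xi=0$ is at most $\gamma H^{1-q}$ per pulse, where

$$\gamma=0\quad(q=1,\ \eta\le1/8),\qquad\qquad\gamma=2(8\eta^q)^{q'}\quad(q>1).$$

**A non-causal policy.** Every $y\in\mathcal K$ satisfies

$$2\sqrt\alpha\,y_2-\alpha(1+y_1)-y_3\le0.$$

The normal of this half-space has norm at most $2$. In a positive pulse with $\tau(i)\ge7/8$, the point with $\xi=0$ violates the inequality by at least $\alpha/6$. This happens for at least $H/8$ steps. Staying at $0$ thus costs at least $c_0\eta^qH^{1-q}$ per positive pulse, where $c_0=1/1152$. In contrast, $f_t(1/2)=0$ throughout a positive pulse.

When all signs in a group are positive, move to $1/2$ at constant speed during its first quiet period and return during its last. The input cost is $(2PH)^{1-q}\le(PH)^{1-q}$. In all other groups, stay at $0$. The expected regret per group is at least

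$$H^{1-q}\Big[2^{-N}\big(Nc_0\eta^q-P^{1-q}\big)-N\gamma\Big].\tag{7}$$

For $q=1$, take $\eta=1/8$, $P=1$, and $N=\lceil2/(c_0\eta)\rceil$.

For $q>1$, take $N=1$. Choose $\eta$ so small that $\gamma\le c_0\eta^q/8$, and then $P$ so large that $P^{1-q}\le c_0\eta^q/2$.

In both cases, the bracket in (7) is a positive constant. The regret is at least $cTH^{-q}$, and $H\le2(T/V)^{1/3}$. ∎

### 5.2 Proof of Theorem 4.4(ii)

**The target.** Let $H=\lceil(T/V)^{2/5}\rceil$, $\alpha=(24H)^{-1/2}$, and $N=396$. Divide time into quadruples indexed by $j=\lfloor t/4\rfloor$.

Let $\beta_j$ run through consecutive signed pulses $\pm\tau$, each lasting $2H$ quadruples. Use as many groups of $N$ pulses as fit in $[0,T)$, and set $\beta_j=0$ elsewhere. With $(\phi_0,\dots,\phi_3)=(1,1,-1,-1)$ extended periodically, define

$$r_t=\big(\phi_t,\ (-1)^t\alpha(1-\beta_j\phi_t)\big).$$

Then $\|r_t\|\le2$. Since $\phi_{t-1}=-(-1)^t\phi_t$, we have

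$$r_t=r_{t-4}+\alpha(\beta_j-\beta_{j-1})\begin{bmatrix}0&0\\1&0\end{bmatrix}r_{t-1}.$$

For any initial condition, the first coordinate of this recursion is $4$-periodic. The increments of the second coordinate therefore telescope, giving $\|S_{t+k|t}\|\le1+2\alpha\le2$. Moreover,

$$V_T\le\frac T{8H}\cdot\frac{4\alpha}H\le TH^{-5/2}\le V.$$

**Causal policies.** Here $f_t(\xi)=\|\xi-r_t\|$, $\varrho=4$, and $g_t=-r_t/\|r_t\|$. Let $\rho(y)=\sqrt{1+\alpha^2y^2}$. Over a quadruple with amplitude $\beta$, the gradients sum to

$$\Big(\frac2{\rho(1+\beta)}-\frac2{\rho(1-\beta)},\ 0\Big).$$

This vector is odd in $\beta$ and has norm at most $4\alpha^2$.

Apply Lemma 5.1 up to the end of the last complete quadruple. The current quadruple contributes at most $3$ to $\|G_t\|$. The rest of the current pulse contributes at most $8H\alpha^2=1/3$, and later pulses contribute zero. Hence $\|G_t\|\le4$. At most three steps were omitted, so every policy has expected cost at least $\mathbb E\sum_{t\le T}f_t(0)-6$.

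**A non-causal policy.** Let $\beta\in[0,1]$. By $\sqrt{1+y}\ge1+y/2-y^2/8$, a quadruple spent at the origin costs at least

$$4+\alpha^2(1-\beta)^2+\alpha^2(1+\beta)^2-4\alpha^4.$$

At $(1/2,0)$, it costs at most

$$4+2\alpha^2(1-\beta)^2+\tfrac23\alpha^2(1+\beta)^2.$$

Using $\beta^2\le\beta$ and $4\alpha^2\le1/6$, the difference is at least $\alpha^2(2\beta-5/6)$. This lower bound sums to $\alpha^2H/3=1/72$ over a positive pulse.

When all signs in a group are positive, move to $(1/2,0)$ at its first step and return at its last. Otherwise, stay at the origin. The two moves cost $4$, and being at the origin on the first step loses at most $1/2$. The saving is at least $N/72-9/2=1$.

The expected regret is therefore at least $2^{-N}\lfloor T/(8NH)\rfloor-6$. For large $C_0$, this is at least $cT/H$. Since $H\le2(T/V)^{2/5}$, the claim follows. ∎

## 6. Conclusion

For admissible AR targets and convex costs of power growth, the variation of the target dynamics still controls dynamic regret, with a worst-case exponent set by smoothness. The square-root guarantee extends to the whole $q$-smooth class exactly for $q\ge3/2$, and it fails for unsquared Euclidean norms. We have not optimized constants: those in the lower bounds are very small, and those in the upper bounds may grow exponentially with $np$. Their sharp values and the case of noisy targets are not addressed here.

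## Appendix A. Additional Related Work

**Online and non-stochastic control.** The target model, the measure $V_T$, and the separate multi-step predictors are due to Tsiamis et al. (2024). Navsalkar et al. (2026) treat nonlinear, switching targets with quadratic costs. For convex costs, Zhao et al. (2022) bound regret through the path length of a comparator policy. Zhang et al. (2022) compete with controllers that are constant on an interval. Neither bound is in terms of the variation of the target dynamics.

**Control with predictions.** Li et al. (2019) use strong convexity, and Lin et al. (2022) assume decaying sensitivity to future data. Fixed planning windows for convex costs with switching penalties appear in Lin et al. (2012) and Chen et al. (2015). Their trade-off between restarts and prediction errors underlies the case $q=1$ of Theorem 4.2. Wang et al. (2022) choose windows from supplied uncertainty levels, and Cheng et al. (2026) trigger replanning by model mismatch. The instance in Theorem 4.4(ii) is a planar version of page migration (Black and Sleator, 1989).

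**Proof techniques.** Random signs are standard in regret lower bounds (Cesa-Bianchi and Lugosi, 2006). The Cayley–Hamilton theorem is used for online prediction by Hazan et al. (2018). Lemma 2.3 uses hole filling (Widman, 1971). Appendix D uses a Vitali covering argument and the telescoping behind the performance difference lemma (Kakade, 2003).

## Appendix B. Convex Control Properties

### B.1 Proof of Lemma 2.3

A minimizer $v^*$ exists by coercivity. Write $w_s^*=w_s(v^*)$, so that $\|v_s^*\|\le C\|w_s^*\|$. Fix $t$ and let

$$Y(k)=\sum_{s\in[0,T],\ |s-t|\le k}\|w_s^*\|^\nu.$$

Set the entries of $v^*$ with $|s-t|\le k$ to zero. This changes $w_s$ only on $[t-k,t+k+n]$. There, the new trajectory is a bounded term plus contributions from entries $v_i^*$ with $k<|i-t|\le k+n$. Each such entry affects at most $n+1$ steps.

Optimality and the growth bounds give

$$Y(k)\le C(k+1)+C\big(Y(k+n)-Y(k)\big).$$

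Hence $Y(k)\le k+1+\vartheta Y(k+n)$, where $\vartheta=C/(C+1)<1$. Since $Y$ is eventually constant, iteration yields $Y(0)\le\sum_{j\ge0}\vartheta^j(jn+1)$. ∎

### B.2 Exchanging two plans

Let $\mathcal U\subseteq\mathcal V$ be obtained by fixing some entries. Let $v$ minimize $J(\cdot\,;\hat r)$ over $\mathcal U$, and let $v^*$ minimize $J(\cdot\,;r)$ over $\mathcal U$. Define

$$d_t=(d_t^x,d_t^u)=w_t(v^*)-w_t(v),\qquad y_t=w_t(v)-(\hat r_t,0),\qquad\varepsilon_t=(r_t-\hat r_t,0).$$

For weights $\lambda_t\in[0,1]$, put $v_t^\lambda=v_t+\lambda_t(v_t^*-v_t)$ and $\mu_t=(1-\lambda_t)/2$.

**Lemma B.1 (Exchange inequality).** The remainder $\kappa_t=w_t(v^\lambda)-w_t(v)-\lambda_td_t$ satisfies

$$\|\kappa_t\|\le C\sum_{\max\{0,t-n\}<s\le t}|\lambda_s-\lambda_{s-1}|\,\|d_s^x\|.\tag{8}$$

Moreover, $J(v^\lambda;r)-J(v^*;r)\le\sum_t\Gamma_t$, where, omitting the time index,

$$\Gamma=\ell(y+\lambda d+\kappa-\varepsilon)-\ell(y+d-\varepsilon)+2\ell(y+\mu d-\kappa/2)-2\ell(y).\tag{9}$$

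*Proof.* The dynamics give $\kappa_0^x=0$, $\kappa_t^u=-K\kappa_t^x$, and

$$\kappa_{t+1}^x=F\kappa_t^x-(\lambda_{t+1}-\lambda_t)d_{t+1}^x.$$

Each $d_t^x$ lies in the reachable subspace, where $F^n=0$. This proves (8).

The remainder is linear in the weights and vanishes for constant weights. The remainder for $\mu$ is thus $-\kappa/2$. Since $v^\mu\in\mathcal U$, the quantity $2[J(v^\mu;\hat r)-J(v;\hat r)]$ is nonnegative. Adding it to $J(v^\lambda;r)-J(v^*;r)$ gives exactly $\sum_t\Gamma_t$. ∎

## Appendix C. Proof for Prediction

We prove Lemma 4.6. Let $\mathcal A_s$ be the companion matrix with $z_s=\mathcal A_sz_{s-1}$. Each block row of a product of consecutive $\mathcal A_s$ is a multi-step matrix or a coordinate selector. Every such product therefore has norm at most $\sqrt p\max\{1,M\}$.

For $0\le i\le\bar n$, let $\Phi_i$ be the product of $k$ factors that maps $z_{t-ik}$ to $z_{t-(i-1)k}$. Put $\Delta=kV([t-\bar nk,t+k])$. Replacing one factor at a time, as in the perturbation lemma of Tsiamis et al. (2024), gives $\|\Phi_i-\Phi_0\|\le C\Delta$. Hence

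$$\|z_{t-ik}-\Phi_0^{\bar n-i}z_{t-\bar nk}\|\le C\Delta,\qquad 0\le i\le\bar n.$$

The characteristic polynomial of the bounded matrix $\Phi_0$ has bounded coefficients. By Cayley–Hamilton, there are scalars $|a_i|\le C$ with

$$\Big\|z_t-\sum_{i=1}^{\bar n}a_iz_{t-ik}\Big\|\le C\Delta.\tag{10}$$

The first block row of $\Phi_0$ is $S_{t+k|t}$. It is feasible in (4), and each of its residuals is at most $C\Delta$. The residuals of the minimizer are then also at most $C\Delta$.

Thus $D=\hat S_{t+k|t}-S_{t+k|t}$ satisfies $\|Dz_{t-ik}\|\le C\Delta$ for $1\le i\le\bar n$. Since $\|D\|\le2M$, inequality (10) gives $\|Dz_t\|\le C\Delta$. ∎

## Appendix D. Regret of the Algorithms

Consider the minimum of $J(\cdot\,;r)$ over the sequences in $\mathcal V$ that respect all decisions made so far. Initially it equals the optimal cost, by Lemma 2.3. At the end it equals the incurred cost. The regret is the sum of its increases, which we call *losses*.

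### D.1 Proof of Theorem 4.2

An *epoch* $[a,b)$ is the interval on which one plan is used. Let $H=b-a$, and define

$$E(t,k)=\max_{t\le s\le\min\{T,t+k\}}\|r_{s|t}-r_s\|.$$

The *scale* of the epoch is the smallest $h\in\{1,\dots,H\}$ with $hE(b-1,h)>1$. If there is none, set $h=H$. The scale is used only in the analysis.

**Lemma D.1.** The loss of an epoch of scale $h$ is at most $Ch^{1-q}$.

*Proof.* Apply Lemma B.1 with $\hat r=r_{\cdot|a}$ and the entries before $a$ fixed.

If $H\ge2$, there was no trigger at $b-1$. Therefore

$$\|r_{s|b-1}-r_{s|a}\|\le2/H\qquad\text{for }a\le s\le\min\{T,b+H-2\}.$$

This also holds trivially for $H=1$. Further, $r_{s|b-1}$ is exact for $s<b$, and $(h-1)E(b-1,h-1)\le1$. Since $\varepsilon_t=0$ for $t\le a$, we obtain

$$\sum_{t\le b+h-2}\|\varepsilon_t\|^q\le C(H^{1-q}+h^{1-q})\le Ch^{1-q}.\tag{11}$$

Let $i=b-1+h-t$ and choose $\lambda_t=1-\chi_t$, where

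$$\chi_t=\begin{cases}1,&i\ge h,\\(i/h)^2,&0<i<h,\\0,&i\le0.\end{cases}$$

Then $v^\lambda$ agrees with the plan before $b$, so the loss is at most $\sum_t\Gamma_t$.

All $d_t$ are bounded. By (8), $\kappa_t=0$ for $i\ge h$, and $\|\kappa_t\|\le Ci/h^2$ for $0<i<h$. For $i\le0$, at most $n$ remainders are nonzero, each of norm at most $C/h^2$. As $\ell$ is locally Lipschitz, the terms with $\chi_t=0$ contribute at most $C/h^2$.

For $\chi>0$, put $y^*=y+d-\varepsilon$ and $\zeta=\chi\varepsilon-\kappa$. Then

$$\begin{aligned}y+\lambda d+\kappa-\varepsilon&=\lambda y^*+\chi\,(y-\zeta/\chi),\\ y+\mu d-\kappa/2&=\mu y^*+(1-\mu)\big(y+\zeta/(2-\chi)\big).\end{aligned}$$

The vectors $y$ and $\zeta/\chi$ are uniformly bounded. For $g\in\partial\ell(y)$, convexity and (3) imply

$$\ell(y+e)\le\ell(y)+g^\top e+L\|e\|^q.$$

Apply convexity to the two identities above, and then this inequality. In (9), the terms in $\ell(y^*)$, $\ell(y)$ and $g^\top\zeta$ cancel, leaving

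$$\Gamma\le2L\chi^{1-q}\|\zeta\|^q\le C\|\varepsilon\|^q+C\chi^{1-q}\|\kappa\|^q.$$

For $0<i<h$, the last term is at most $C(i/h)^{2-q}h^{-q}\le Ch^{-q}$. Summing and using (11) proves the lemma. ∎

It remains to sum $h^{1-q}$ over the epochs. The last epoch contributes at most $1$.

For every other epoch, some prediction made at a time $t\in[b-h,b]$, with look-ahead $k\le2h$, has error greater than $1/(2h)$. This is immediate if $hE(b-1,h)>1$. Otherwise $h=H$, and the trigger at $b$ shows that a prediction made at $a$ or at $b$ has such an error.

Let $\Lambda=2\bar n+1$ and $W=[b-\Lambda h,b+\Lambda h]$. Either $t<\bar nk$ or Lemma 4.6 applies, so

$$b<\Lambda h\qquad\text{or}\qquad V(W)\ge ch^{-2}.\tag{12}$$

*Epochs of the first kind.* Here $a<(1-1/\Lambda)b$, so the right endpoints of these epochs grow geometrically. Also, $h^{1-q}\le(b/\Lambda)^{1-q}$. Their total is $O(1)$ for $q>1$ and $O(\log T)$ for $q=1$.

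*Epochs of the second kind.* Go through these epochs in order of nondecreasing scale. Select an epoch when its window $W$ is disjoint from all windows selected earlier. Every epoch $i$ can then be assigned to a selected epoch $j$ with $h_j\le h_i$ and $W_i\cap W_j\ne\emptyset$.

Fix $j$ and $l\ge0$. The assigned epochs with $2^lh_j\le h_i<2^{l+1}h_j$ have right endpoints within $3\Lambda2^lh_j$ of $b_j$. These endpoints are at least $2^lh_j$ apart, since each epoch is at least as long as its scale. There are thus at most $6\Lambda+1$ of them. Summing over $l$ and using (12),

$$\sum_ih_i^{-2}\le C\sum_{j\text{ selected}}h_j^{-2}\le CV_T.$$

Since $\sum_ih_i\le T+1$, Hölder's inequality gives

$$\sum_ih_i^{1-q}\le\Big(\sum_ih_i\Big)^{1-q/3}\Big(\sum_ih_i^{-2}\Big)^{q/3}\le C\,T^{1-q/3}V_T^{q/3}.\qquad∎$$

### D.2 Proof of Theorem 4.4(i)

Write $|e|=\|e\|_Q$. For a node $(a,h)$, define

$$\theta=\Big(\sum_{a\le t<a+h}|r_t-r_{t|a}|^2\Big)^{1/2}.$$

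Although the cost is not smooth, the loss of committing to the middle inputs is controlled by the squared prediction errors.

**Lemma D.2.** The loss of a node is at most $C\min\{1,\sqrt\theta\}$.

*Proof.* Let $v^*$ be optimal for the true target given the earlier commitments, and fix its entries outside $[a,a+h-n)$. Only the stage costs on $[a,a+h)$ depend on the free entries. Lemma B.1 therefore applies with $v$ equal to the node's plan on those entries, and $\Gamma_t=0$ outside $[a,a+h)$.

Let $s=a+h/2$. We may assume $s-n\le T$, since otherwise nothing is committed. Overwriting $v^*$ on $[s-n,s)$ shows that the loss is at most $C$. If $\theta=0$, the plan is optimal and the loss is zero. Assume from now on that $0<\theta\le1$.

*Choice of weights.* Let $\delta_t=|d_t^x|$, and take running minima away from the committed block:

$$\underline\delta_t=\min_{s\le i\le t}\delta_i\quad(t\ge s),\qquad\underline\delta_t=\min_{t<i\le s-n}\delta_i\quad(t<s-n).$$

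Set $\lambda_t=0$ on $[s-n,s)$, so that $v^\lambda$ respects the new commitment. Elsewhere, set

$$\lambda_t=\begin{cases}\theta/\underline\delta_t,&\underline\delta_t>3\theta,\\1,&\underline\delta_t\le3\theta.\end{cases}$$

We claim that

$$\sum_{t\ge1}|\lambda_t-\lambda_{t-1}|\,\delta_t\le C\theta\big(1+\log(1/\theta)\big).\tag{13}$$

On each side of the block, the first transition contributes at most $3\theta$. A later weight changes only when the running minimum falls from some value $\delta$ to $\delta'<\delta$, and then $\delta_t=\delta'$. If $\delta'>3\theta$, the contribution is

$$\theta(1-\delta'/\delta)\le\theta\log(\delta/\delta').$$

These logarithms telescope, and $\delta\le C$. The single crossing of $3\theta$ contributes at most $3\theta$, and later transitions contribute nothing. This proves (13).

*Reduction to the tracking cost.* The cost is globally Lipschitz. By (8), setting $\kappa=0$ in (9) changes $\sum_t\Gamma_t$ by at most a constant times (13). The input part of each $\Gamma_t$ is then nonpositive by convexity.

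At the same price, replace $\lambda_t$ by $\lambda_{t-1}$, and $\mu_t$ accordingly, in the tracking part for $1\le t<s-n$. At $t=0$ that part vanishes, because $d_0^x=0$. At every other time outside the block, the weight now satisfies

$$\lambda=1,\qquad\text{or}\qquad\lambda<1/3\ \text{ and }\ \lambda\delta_t\ge\theta.\tag{14}$$

*The tracking cost.* Use $y,d,\varepsilon$ for the state components only, so that $|\varepsilon|\le\theta$. Define

$$\begin{aligned}f(\tau)&=|y+\tau d|,\\ \omega&=|y+\lambda d-\varepsilon|+|y+\lambda d+\varepsilon|-2f(\lambda),\\ \sigma&=f(0)+f(\lambda+\mu)-f(\lambda)-f(\mu).\end{aligned}$$

Convexity gives $\sigma\ge0$. Since $\lambda+\mu=(1+\lambda)/2$, it also gives

$$|y+\lambda d+\varepsilon|+|y+d-\varepsilon|\ge2f(\lambda+\mu).$$

The tracking part of $\Gamma$ is therefore at most $\omega-2\sigma$. By the first inequality in (6), applied to the norm $|\cdot|$ with $q=1$,

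$$\omega\le\min\{2\theta,\ |\varepsilon|^2/f(\lambda)\}.$$

The block contributes at most $2n\theta$, and terms with $\lambda=1$ vanish.

In the remaining case of (14), we have $\mu>\lambda$. The triangle inequality gives

$$f(0)\ge\lambda\delta_t-f(\lambda),\quad f(\lambda+\mu)\ge\mu\delta_t-f(\lambda),\quad f(\mu)\le f(\lambda)+(\mu-\lambda)\delta_t.$$

Hence $\sigma\ge2\theta-4f(\lambda)$. If $f(\lambda)\le\theta/4$, then $\omega-2\sigma\le0$. Otherwise, $\omega-2\sigma\le4|\varepsilon|^2/\theta$. These terms sum to at most $4\theta$.

Altogether, the loss is at most $C\theta(1+\log(1/\theta))\le C\sqrt\theta$. ∎

Now fix a length $h$. There are at most $\bar T/h\le CT/h$ nodes of this length, and at most $\bar n$ of them have $a<\bar nh$. For the others, Lemma 4.6 gives

$$\theta\le Ch^{3/2}V([a-\bar nh,a+h]).$$

Each time lies in at most $\bar n+2$ of these windows. By Lemma D.2 and Cauchy–Schwarz, the nodes of length $h$ have total loss at most

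$$C+C\min\big\{T/h,\ \sqrt{TV_T}\,h^{1/4}\big\}.$$

Sum over the $O(\log T)$ dyadic lengths. If $V_T=0$, the minimum vanishes. Otherwise, it decreases geometrically on both sides of $h=(T/V_T)^{2/5}$, where it equals $T^{3/5}V_T^{2/5}$. This proves the theorem. ∎
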